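# Convex Hull Lower Bounds for Base-$n$ Expansions of Two Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a fixed base $n\ge2$, the $p$-digit expansions of one bounded integer variable have a convex hull with $O(p)$ facets. This paper considers two variables linked by a single inequality $aX+bZ\le\beta$, with $b\le a$ coprime. Recording the carries yields an extended formulation with $O(pa)$ inequalities. We show that this size is nearly optimal for almost every $a$. For each $\varepsilon\in(0,1)$ and all $a$ outside a set of density zero, every extended formulation has at least $pa^{1-\varepsilon}$ inequalities, provided that $p\ge(\ln a)^{10/\varepsilon}$ and that $\beta$ is at least $n^p$ away from both ends of its range. We also construct, for a single variable and every large $R$, an arithmetic progression of $R+1$ numbers with $O((\ln R)^{11})$ digits whose expansions require $R/(\ln R)^7$ inequalities.

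**Keywords** convex hull, extension complexity, base-$n$ expansion, knapsack problem

## 1 Introduction

Given an integer $n\ge2$, let $D\equiv\{0,\dots,n-1\}$, and associate with vectors $\mathbf x,\mathbf z\in D^p$ the integers $X=\sum_{j=0}^{p-1}n^jx_j$ and $Z=\sum_{j=0}^{p-1}n^jz_j$. This paper bounds the number of inequalities needed to represent the convex hull of

$$K\equiv\{(\mathbf x,\mathbf z)\in D^p\times D^p:\ aX+bZ\le\beta\},\tag{1}$$

where $a,b,\beta$ are positive integers. We measure size by the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities in a linear system whose solution set projects onto the polytope $P$. Equations and auxiliary variables are free. Passing to a face or to an affine image does not increase $\operatorname{xc}$.

We make three assumptions on (1). First, $b\le a$, as the variables can be interchanged. Second, $\gcd(a,b)=1$, as a common factor can be divided out. Third, for the lower bounds, we assume that

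$$n^d\le\beta\le(a+b)(n^p-1)-n^d\tag{2}$$

for an integer $d\le p$. The parameter $d$ measures how far the inequality is from cutting off almost all, or almost none, of the box. The main case is $d=p$. Negative coefficients need no separate treatment, since digits can be complemented. Throughout, $n$ is fixed, and asymptotic notation may depend on $n$ and $\varepsilon$.

Observe that for one variable, the restriction $X\le\beta$ is a lexicographic bound on $\mathbf x$. Adams, Belotti and Shen [1] and, independently, Gupte [7] describe its convex hull with $O(p)$ inequalities, extending the binary case found in [12]. Their results also cover knapsacks with weakly super-decreasing coefficients. The set (1) is the next case for both applications: it expands two variables instead of one, and its coefficients form two super-decreasing sequences instead of one.

A short list of facets cannot be expected here. Kaibel and Loos [8] show that comparing two binary vectors lexicographically already produces exponentially many facets, although a small extended formulation exists. The question is thus whether $\operatorname{conv}(K)$ has an extended formulation of size polynomial in $p$ and $\log a$.

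We show that it does not, and we determine the correct size up to a factor $a^\varepsilon$. Given $\varepsilon\in(0,1)$, all $a$ outside a set of natural density zero have

$$p\,a^{1-\varepsilon}\ \le\ \operatorname{xc}(\operatorname{conv}(K))\ \le\ 3n^2p\,a\tag{3}$$

for every admissible $b$, every $p\ge(\ln a)^{10/\varepsilon}$, and every $\beta$ satisfying (2) with $d=p$. When $p\ge a^\varepsilon$, the same bounds hold for every large prime $a$ modulo which $n$ has order at least $a^{\varepsilon/2}$. The upper bound is a standard construction, and the lower bound is our contribution.

Exponential lower bounds are known for general knapsack polytopes. For $N$ items, the exponent was raised from $\Omega(\sqrt N)$ [14] to $\Omega(N/\log N)$ [6], and recently to $\Omega(N)$ [13]. These bounds are larger than ours as functions of the dimension. However, they use weights designed to encode a combinatorial problem, and do not address (1), where two numbers determine all the weights. Expansions of several variables are studied in [4] with respect to split cuts and branching. We know of no earlier superpolynomial lower bound on $\operatorname{xc}(\operatorname{conv}(K))$.

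Our argument uses the factorization of Yannakakis [16] and builds on an idea of Fawzi [5, Theorem 2], who tests a factorization against random objectives and treats concentrated and spread factors separately. The test function that we use is a degree-one relative of the truncated noise kernels of Pelleriti and Pokutta [13]. Our approach differs from these works in relying on near-orthogonality, rather than on hypercontractivity or bounded independence. This provides the exponent $1-\varepsilon$ in (3). The argument also accumulates over separate blocks of digits to provide the factor $p$. That step requires proof, as extension complexity is not additive over Cartesian products [10].

## 2 Characterization of Carries

For a nonnegative integer $Y$, let $[Y]_j$ denote its remainder modulo $n^j$, and let $\beta_j$ denote digit $j$ of $\beta$. Note that $[X]_j$ and $[Z]_j$ are linear in the digits. Define the *carries* of $(\mathbf x,\mathbf z)$ by

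$$c_j\equiv\left\lceil\frac{a[X]_j+b[Z]_j-[\beta]_j}{n^j}\right\rceil\quad\text{for } j\in\{0,\dots,p\}.\tag{4}$$

We begin with the upper bound. It combines the usual automaton for a linear inequality [2] with the flow formulation of a dynamic program [11].

**Lemma 1** *The set $K$ of (1) has $\operatorname{xc}(\operatorname{conv}(K))\le n^2p(a+b+1)\le3n^2pa$.*

*Proof* By (4), we have $c_0=0$, $0\le c_j\le a+b$, and

$$c_{j+1}=\lceil(c_j+ax_j+bz_j-\beta_j)/n\rceil.\tag{5}$$

Moreover, $(\mathbf x,\mathbf z)\in K$ if and only if $c_p\le\lfloor\beta/n^p\rfloor$. Form a network with nodes $(j,c)$ for $0\le j\le p$ and $0\le c\le a+b$. Each node with $j<p$ has one outgoing arc for each pair $(x_j,z_j)\in D^2$, directed according to (5).

The points of $K$ correspond to the paths from $(0,0)$ to the nodes $(p,c)$ with $c\le\lfloor\beta/n^p\rfloor$. The convex hull of these paths is given by flow equations and one nonnegativity restriction per arc. The digits are linear functions of the flow. □

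Now let $E$ be the face of $\operatorname{conv}(K)$ on which $aX+bZ=\beta$. At the integral points of $E$, the quotient in (4) is an integer, so each $c_j$ is an affine function of the digits.

We isolate a face of $E$ on which the carries run through geometric progressions modulo $a$. Given a positive integer $m$, set

$$\ell\equiv\lceil\log_na\rceil,\qquad g\equiv m+2\ell,\qquad T\equiv\lfloor(d-2\ell)/g\rfloor.$$

Call $\{tg,\dots,tg+\ell-1\}$ *window* $t$, for $t\in\{0,\dots,T\}$. Let $F$ be the face of $E$ on which $z_j=0$ for every $j$ outside the windows.

**Lemma 2** *Suppose that $a\ge2$, $T\ge1$, $d\le p$, and $n^d\le\beta\le a(n^p-1)$. Then the following hold, for $t\in\{1,\dots,T\}$ and $i\in\{0,\dots,m-1\}$.*

*(a) Every integral point of $F$ has $0\le c_{tg-i}\le a$ and*

$$c_{tg-i}\equiv\lfloor\beta/n^{tg-i}\rfloor-bn^i\lfloor Z/n^{tg}\rfloor\pmod a.\tag{6}$$

*(b) For each $t$, the vector $(c_{tg},\dots,c_{tg-m+1})$ takes at most $(a+1)^2$ values over the integral points of $F$.*

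*(c) For each $\mathbf u\in(\mathbb Z/a\mathbb Z)^T$, some integral point $w(\mathbf u)$ of $F$ has $\lfloor Z/n^{tg}\rfloor\equiv u_t\pmod a$ for all $t$.*

*Proof* (a) Let $j=tg-i$, so that $j>(t-1)g+2\ell$. Since $[Z]_j<n^{(t-1)g+\ell}$ and $b\le n^\ell$, we have $b[Z]_j<n^j$. Then (4) gives $0\le c_j\le a$.

Subtract $a[X]_j+b[Z]_j-[\beta]_j=n^jc_j$ from $aX+bZ-\beta=0$ and divide by $n^j$ to obtain

$$a\lfloor X/n^j\rfloor+b\lfloor Z/n^j\rfloor+c_j=\lfloor\beta/n^j\rfloor.$$

The digits $z_j,\dots,z_{tg-1}$ vanish, so $\lfloor Z/n^j\rfloor=n^i\lfloor Z/n^{tg}\rfloor$, and (6) follows.

(b) Let $j=tg-m+1$ and $j'=tg$. As $[Z]_j=[Z]_{j'}$, we have

$$n^{j'}c_{j'}-n^jc_j=a([X]_{j'}-[X]_j)-([\beta]_{j'}-[\beta]_j).$$

Thus, the pair $(c_j,c_{j'})$ determines the digits $x_j,\dots,x_{j'-1}$, and hence all intermediate carries by (5). By (a), there are at most $(a+1)^2$ such pairs.

(c) Choose $u_0$ with $bu_0\equiv\beta\pmod a$. Proceeding from $t=T$ down to $t=0$, choose $\omega_t\in\{0,\dots,a-1\}$ so that $\sum_{t'\ge t}\omega_{t'}n^{(t'-t)g}\equiv u_t\pmod a$. Then $Z=\sum_t\omega_tn^{tg}$ is supported on the windows and satisfies the required congruences. Since $bZ<n^{Tg+2\ell}\le n^d\le\beta$, the number $X=(\beta-bZ)/a$ is an integer between $0$ and $n^p-1$. □

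**Example 1** Let $n=2$, $a=11$, $b=1$, $p=d=20$, $\beta=2^{20}$, and $m=4$. Then $\ell=4$, $g=12$, and $T=1$, and (6) reads $c_{12-i}\equiv2^i(3-u_1)\pmod{11}$. For $u_1=0$, the proof constructs $(X,Z)=(95325,1)$. Its carries are $(c_{12},c_{11},c_{10},c_9)=(3,6,1,2)$, with each entry twice the preceding one modulo $11$.

## 3 Size of Convex Hull Representations

To exploit Lemma 2, we first show that many nearly orthogonal points force a large formulation. Below, $\langle\cdot,\cdot\rangle$ is the standard Hermitian inner product, $\|\cdot\|$ is its norm, and $e(\xi)\equiv\exp(2\pi\sqrt{-1}\,\xi)$.

**Lemma 3** *There is an absolute constant $R_0$ with the following property. Let $U$ be a set of $R\ge R_0$ elements, let $L=\ln R$, and let $m,B,T$ be positive integers with $m\le R$ and $B\le R/L^7$. Consider a polytope $P$ and a map $w:U^T\to P$. For each $t\in\{1,\dots,T\}$, let $v_t:P\to[-1,1]^m$ be affine, and let $\phi_t:U\to\mathbb C^m$ have all entries of modulus one. With $\mathbf u$ uniform on $U^T$, suppose for each $t$ that:*

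*(i) $v_t(P)$ has at most $R^3$ vertices;*

*(ii) $\mathbb E\,\langle v_t(w(\mathbf u)),\operatorname{Im}\phi_t(u_t)\rangle\ge m/32$;*

*(iii) for each $r\in U$, at most $B$ elements $r'\in U$ have $\operatorname{Re}\langle\phi_t(r),\phi_t(r')\rangle>m/L^3$;*

*(iv) either $T=1$ or $\mathbb E\,\phi_t(u_t)=\mathbf 0$.*

*Then $\operatorname{xc}(P)\ge TR/(BL^7)$.*

*Proof* The proof is to construct a signed average of slacks that is negative, and then to show that each inequality of a formulation accounts for only a small part of it.

Let $\mathbf s$ be uniform on $\{-1,1\}^m$ and independent of $\mathbf u$. For $\mathbf y\in\mathbb R^m$ and $\kappa>0$, we use the standard estimates

$$\Pr\big(|\langle\mathbf s,\mathbf y\rangle|>\kappa\|\mathbf y\|\big)\le2\exp(-\kappa^2/2),\qquad\mathbb E\langle\mathbf s,\mathbf y\rangle^4\le3\|\mathbf y\|^4.\tag{7}$$

Set $\lambda=\sqrt{10L}$, $\theta=\lambda\sqrt m$, and $\rho=128\lambda/\sqrt m$. Let $G_t$ consist of those $\mathbf s$ having $|\langle\mathbf s,\mathbf v\rangle|\le\theta$ for all $\mathbf v\in v_t(P)$. By (i) and (7), $\Pr(\mathbf s\notin G_t)\le2R^{-2}$. Define

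$$M_t\equiv\theta-\langle\mathbf s,v_t(w(\mathbf u))\rangle,\qquad W_t\equiv1+\rho\langle\mathbf s,\operatorname{Im}\phi_t(u_t)\rangle.$$

Since $G_t=-G_t$, the terms of $M_tW_t$ that are linear in $\mathbf s$ average to zero over $G_t$. The product of the two inner products has expectation at least $m/32$ by (ii), and its absolute value is at most $m^2$. Consequently, for $R\ge128$,

$$\mathbb E[\mathbf 1_{G_t}M_tW_t]\le\theta-\rho\left(\frac m{32}-\frac{2m^2}{R^2}\right)\le\theta-\frac{\rho m}{64}=-\theta.\tag{8}$$

Now consider an extended formulation of $P$ with $N$ inequalities, and fix a lift of each point $w(\mathbf u)$. Let $f_k(\mathbf u)$ be the slack of inequality $k$ at this lift, and let $f_0=1$. For $\mathbf s\in G_t$, the inequality $\langle\mathbf s,v_t(\cdot)\rangle\le\theta$ is valid for $P$. Farkas' lemma therefore gives

$$M_t=\sum_{k=0}^N\gamma_k(t,\mathbf s)f_k(\mathbf u)\quad\text{with all }\gamma_k(t,\mathbf s)\ge0.$$

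Discard those $f_k$ that vanish identically, and scale the others to have maximum one. As $M_t\le2\theta$, we then have $\gamma_k(t,\mathbf s)\le2\theta$.

Given a nonzero $f:U^T\to[0,1]$, define

$$\delta\equiv\mathbb Ef,\qquad\mathbf y_t\equiv\mathbb E[f(\mathbf u)\phi_t(u_t)],\qquad\Delta(f)\equiv\sum_{t=1}^T\mathbb E_{\mathbf s}\max\{0,\ \rho|\langle\mathbf s,\operatorname{Im}\mathbf y_t\rangle|-\delta\}.$$

Observe that $\mathbb E_{\mathbf u}[fW_t]=\delta+\rho\langle\mathbf s,\operatorname{Im}\mathbf y_t\rangle$. Substituting the factorization into (8) and summing over $t$ yields $-\theta T\ge-2\theta\sum_k\Delta(f_k)$; that is,

$$T\le2\sum_k\Delta(f_k).\tag{9}$$

It is sufficient to show that every such $f$ has

$$\Delta(f)\le BL^7/(4R).\tag{10}$$

Then (9) gives $N+1\ge2TR/(BL^7)$, and the result follows because $TR/(BL^7)\ge1$.

To establish (10), call an index $t$ *heavy* if $\|\mathbf y_t\|^2>2\delta^2m/L^3$, and *light* otherwise.

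First consider a heavy $t$. Define the probability distribution $\mu(r)\equiv\mathbb E[f\mathbf 1_{u_t=r}]/\delta$ on $U$, and let $N_r$ be the set of at most $B$ elements identified for $r$ in (iii). We have

$$\|\mathbf y_t\|^2=\delta^2\sum_{r,r'}\mu(r)\mu(r')\operatorname{Re}\langle\phi_t(r),\phi_t(r')\rangle\le\delta^2m\left(L^{-3}+\max_r\mu(N_r)\right).$$

Thus, some $r$ has $\mu(N_r)>L^{-3}$. For this $r$, let $\chi_t\equiv\mathbf 1_{u_t\in N_r}-|N_r|/R$. Since $B/R\le L^{-3}/2$, we obtain

$$\mathbb E[f\chi_t]\ge\delta/(2L^3),\qquad\mathbb E\chi_t=0,\qquad\mathbb E\chi_t^2\le B/R.$$

The functions $\chi_t$ are independent. If there are $h$ heavy indices, the Cauchy–Schwarz inequality and $\mathbb Ef^2\le\delta$ give

$$\frac{h\delta}{2L^3}\le\mathbb E\Big[f\sum_{t\text{ heavy}}\chi_t\Big]\le\sqrt{\delta hB/R},$$

so that $h\delta\le4L^6B/R$. Each index contributes at most $\rho\|\mathbf y_t\|\le\rho\delta\sqrt m=128\lambda\delta$ to $\Delta(f)$. The heavy indices therefore contribute at most $512\lambda L^6B/R$ in total.

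Next consider a light $t$, and let $Y=|\langle\mathbf s,\operatorname{Im}\mathbf y_t\rangle|$. Here $\delta/\rho\ge\kappa\|\mathbf y_t\|$ with $\kappa=L/(128\sqrt{20})$. For large $R$, (7) then gives $\Pr(\rho Y>\delta)\le R^{-2}$. Hence,

$$\mathbb E\max\{0,\rho Y-\delta\}\le\frac{\rho^2}{\delta}\,\mathbb E\big[Y^2\mathbf 1_{\rho Y>\delta}\big]\le\frac{\sqrt3\,\rho^2\|\mathbf y_t\|^2}{\delta R},$$

where the second inequality uses Cauchy–Schwarz and the fourth moment in (7).

By (iv), for each coordinate $i$, the $T$ functions $\mathbf u\mapsto\phi_{t,i}(u_t)$ are orthonormal. Bessel's inequality gives $\sum_t\|\mathbf y_t\|^2\le m\,\mathbb Ef^2\le m\delta$. The light indices therefore contribute at most $\sqrt3\rho^2m/R=O(L/R)$ in total.

Together, these estimates give $\Delta(f)=O(BL^{13/2}/R)$ with an absolute constant, which implies (10) for large $R$. This completes the proof. □

To verify condition (ii) in our applications, we use the inequality

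$$\left(\tfrac12-\xi\right)\sin(2\pi\xi)\ge\frac{\sin^2(2\pi\xi)}{2\pi}\quad\text{for }0\le\xi\le1.\tag{11}$$

It holds because, with $\tau=\frac12-\xi$, the number $\sin(2\pi\xi)=\sin(2\pi\tau)$ has the sign of $\tau$ whenever it is nonzero, and its absolute value is at most $2\pi|\tau|$.

Condition (iii) leads to an exponential sum. Define

$$\Psi_m(h)\equiv\sum_{i=0}^{m-1}e(hn^i/a),\qquad B(a,m)\equiv\left|\left\{h\in\mathbb Z/a\mathbb Z:\ |\Psi_m(h)|>m/(\ln a)^3\right\}\right|.$$

Neither quantity depends on $b$, $\beta$, or $p$.

**Theorem 1** *Let $a\ge R_0$ have a prime factor not dividing $2n$. Let $m$ satisfy $2\ell\le m\le a$ and $B(a,m)\le a/(\ln a)^7$. Given any $b\le a$ coprime to $a$, and any $p,d,\beta$ satisfying (2) with $6m\le d\le p$, we have*

$$\operatorname{xc}(\operatorname{conv}(K))\ge\operatorname{xc}(E)\ge\frac{d\,a}{4m\,B(a,m)\,(\ln a)^7}.$$

*Proof* Complementing all digits maps $E$ onto the corresponding polytope with $\beta$ replaced by $(a+b)(n^p-1)-\beta$, and this replacement preserves (2). We can thus assume that $\beta\le(a+b)(n^p-1)/2\le a(n^p-1)$. Also, $T\ge(d-3m)/(2m)\ge d/(4m)$, so Lemma 2 applies.

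Invoke Lemma 3 with $P=F$, $U=\mathbb Z/a\mathbb Z$, $B=B(a,m)$, the map $w$ of Lemma 2(c), and

$$v_{t,i}=\frac12-\frac{c_{tg-i}}a,\qquad\phi_{t,i}(r)=e\!\left(\frac{\lfloor\beta/n^{tg-i}\rfloor-bn^ir}{a}\right)\quad\text{for }0\le i<m.$$

The maps $v_t$ are affine and take values in $[-1,1]^m$ by Lemma 2(a). Condition (i) follows from Lemma 2(b).

The hypothesis on $a$ ensures that $a$ divides no number $2bn^i$. Thus, both $\phi_{t,i}$ and $\phi_{t,i}^2$ have mean zero. This gives (iv), and it also gives $\mathbb E(\operatorname{Im}\phi_{t,i})^2=\frac12$.

By (6), we have $\phi_{t,i}(u_t)=e(c_{tg-i}/a)$ at the point $w(\mathbf u)$. Then (11) shows that the expectation in (ii) is at least $m/(4\pi)\ge m/32$.

Finally, $\langle\phi_t(r),\phi_t(r')\rangle=\Psi_m(b(r'-r))$, which gives (iii) because $b$ is invertible modulo $a$. Lemma 3 now bounds $\operatorname{xc}(F)$, and hence $\operatorname{xc}(E)$, as claimed. □

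It remains to bound $B(a,m)$. We do not need every nontrivial sum $\Psi_m(h)$ to be small, only that few of them be large. The familiar device of averaging a high moment over the modulus provides this even when $m$ is a power of $\ln a$.

**Lemma 4** *Fix $\varepsilon\in(0,1)$. Given an integer $A$, let $\Lambda=\ln A$ and $m=\lceil\Lambda^{2+7/\varepsilon}\rceil$. As $A\to\infty$, all but $o(A)$ integers $a\in(A,2A]$ have a prime factor not dividing $2n$ and satisfy $B(a,m)\le A^{6\varepsilon/7+o(1)}$.*

*Proof* Write $a=a'a''$, where $a'$ collects the prime factors of $a$ that are at most $\exp(\sqrt\Lambda)$, with multiplicity. Mertens' estimate gives

$$\sum_{a\le2A}\ln a'\le2A\sum_{\substack{\nu\le\exp(\sqrt\Lambda)\\ \nu\text{ prime}}}\frac{\ln\nu}{\nu-1}=O(A\sqrt\Lambda).$$

Hence, all but $O(A\Lambda^{-1/4})$ integers $a\in(A,2A]$ have $a'\le\exp(\Lambda^{3/4})$. Call these integers *regular*. For large $A$, a regular $a$ has $a''>1$, and so has a prime factor exceeding $2n$.

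Let $k=\lceil\varepsilon\Lambda/(7\ln\Lambda)\rceil$. For large $A$ we have $k\le\Lambda$, so that

$$(k^2/m)^k\le\Lambda^{-7k/\varepsilon}\le1/A.\tag{12}$$

To each of the $m^{2k}$ tuples $(i_1,\dots,i_{2k})\in\{0,\dots,m-1\}^{2k}$, assign the integer

$$\sigma=\sum_{r\le k}n^{i_r}-\sum_{r>k}n^{i_r}.$$

Let $Q_a$ count the tuples having $a\mid\sigma$. Orthogonality of characters gives

$$\sum_{h\in\mathbb Z/a\mathbb Z}|\Psi_m(h)|^{2k}=aQ_a.\tag{13}$$

We count the tuples with $\sigma=0$ first. If $k$ powers of $n$ sum to a given $Y$, then the largest lies in $[Y/k,Y]$. It therefore has at most $1+\log_2k\le k$ possible values, as well as $k$ possible positions. By induction, $Y$ has at most $(k!)^2\le k^{2k}$ ordered representations. Thus, at most $m^kk^{2k}$ tuples have $\sigma=0$, and this number is at most $m^{2k}/A$ by (12).

Now consider a tuple with $\sigma\ne0$. Since $|\sigma|\le kn^m$, the integer $\sigma$ has $\Lambda^{O(1)}$ prime divisors. If a regular $a$ divides $\sigma$, then $a''$ is a product of at most $2\sqrt\Lambda$ of these primes, with repetition. The number of regular divisors of $\sigma$ is consequently at most

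$$\exp(\Lambda^{3/4})\,\Lambda^{O(\sqrt\Lambda)}=A^{o(1)},$$

uniformly over the tuples.

Combining the two cases gives $\sum_{a\text{ regular}}Q_a\le m^{2k}A^{o(1)}$. By Markov's inequality, all but $A/\Lambda$ regular integers $a$ have $Q_a\le m^{2k}A^{-1+o(1)}$. For each such $a$, equation (13) yields

$$B(a,m)\le aQ_a\left(\frac{(\ln a)^3}{m}\right)^{2k}\le(\ln2A)^{6k}A^{o(1)}=A^{6\varepsilon/7+o(1)}.\qquad\square$$

For prime $a$, we can instead use the estimate of Bourgain, Glibichuk and Konyagin [3], in the form for incomplete sums given in [9, Theorem 5.1]. It states that for each $\alpha>0$, there are constants $C,\gamma>0$ such that

$$|\Psi_m(h)|\le Cma^{-\gamma}\quad\text{for all }h\not\equiv0\pmod a,\tag{14}$$

whenever $a$ is a prime not dividing $n$, $m>a^\alpha$, and $n$ has multiplicative order at least $m$ modulo $a$.

The main result follows.

**Theorem 2** *Given $n\ge2$ and $\varepsilon\in(0,1)$, there is a set $\mathcal A$ of positive integers, of natural density one, with the following property. Let $b\le a$ be coprime to $a$, and let $p,d,\beta$ satisfy (2) with $d\le p$. Suppose that either*

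*(a) $a\in\mathcal A$ and $d\ge(\ln a)^{10/\varepsilon}$, or*

*(b) $a$ is a sufficiently large prime, $n$ has multiplicative order at least $a^{\varepsilon/2}$ modulo $a$, and $d\ge a^\varepsilon$.*

*Then*

$$d\,a^{1-\varepsilon}\le\operatorname{xc}(\operatorname{conv}(K))\le3n^2p\,a.$$

*Proof* The upper bound is Lemma 1.

For (a), let $\mathcal A$ consist of the integers provided by Lemma 4, as $A$ ranges over the sufficiently large powers of two. This set has density one. Given $a\in\mathcal A\cap(A,2A]$, take $m$ as in Lemma 4. Since $2+7/\varepsilon<10/\varepsilon$, we have $d\ge6m$, and the other hypotheses of Theorem 1 also hold for large $A$. The resulting lower bound is $dA^{1-6\varepsilon/7-o(1)}\ge da^{1-\varepsilon}$.

For (b), take $m=\lceil a^{\varepsilon/2}\rceil$. Then (14) with $\alpha=\varepsilon/3$ gives $B(a,m)=1$ for large $a$. Theorem 1 provides the lower bound $da/(4m(\ln a)^7)\ge da^{1-\varepsilon}$. □

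Setting $d=p$ in Theorem 2 gives (3).

**Remark 1** Take $\varepsilon=1/2$, $a\in\mathcal A$, $p=d=\lceil(\ln a)^{20}\rceil$, and $\beta=n^p$. Then the single constraint $aX+Z\le n^p$ has $\operatorname{xc}(\operatorname{conv}(K))\ge\exp(\Omega(p^{1/20}))$. No bound polynomial in $p$ and $\log a$ is therefore possible.

**Remark 2** Some restriction on both $a$ and $p$ is necessary in Theorem 2. If $a=n^k$ and $b=1$, the constraint adds $\mathbf z$ to a shifted copy of $\mathbf x$. Three carry values then suffice, and the construction of Lemma 1 has size $O(p+k)$. Also, $K$ has at most $n^{2p}$ points, so a lower bound of $a^{1-\varepsilon}$ requires $p=\Omega(\log a)$.

## 4 Conclusions and Extensions to Arithmetic Progressions

This paper shows that the linear-size description of one expanded variable does not extend to two. Under the hypotheses of Theorem 2 with $d=p$, the carry formulation is optimal up to a factor $O(a^\varepsilon)$.

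The result also limits the knapsack application of [1, 7]. Listed in decreasing order, the coefficients $an^j$ are weakly super-decreasing relative to the upper bounds $n-1$, as are the coefficients $bn^j$. Either sequence alone gives $O(p)$ facets. By Remark 1, their union can require superpolynomially many inequalities, even with auxiliary variables.

We conclude by returning to a single variable, now with a step size. Given positive integers $q$ and $R$ with $qR<n^p$, let

$$S_q\equiv\{\mathbf x\in D^p:\ X\le qR,\ q\mid X\}.$$

For $q=1$, this is the lexicographic set of [1, 7], which needs only $O(\log R)$ inequalities. For any $q$, listing the points gives a formulation with $R+1$ inequalities. We construct a step size for which this enumeration is nearly optimal. The use of fractions with prime denominators to obtain small exponential sums is a known idea; see [15].

**Theorem 3** *For every sufficiently large $R$, there are explicit integers $p=O((\ln R)^{11})$ and $q$, with $qR<n^p$, such that*

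$$R/(\ln R)^7\le\operatorname{xc}(\operatorname{conv}(S_q))\le R+1.$$

*Proof* Let $L=\ln R$ and $H=\lceil L^5\rceil$, and let $\Pi$ be the set of primes in $(H,2H]$. Chebyshev's estimate gives $|\Pi|\ge L^{9/2}$ for large $R$. List as $\alpha_1,\dots,\alpha_m$ all fractions $c/\nu$ with $\nu\in\Pi$ and $1\le c<\nu$, so that $HL^{9/2}\le m\le2H^2\le R$.

An integer $h$ with $0<|h|\le2R$ has at most $2L$ prime divisors. Hence, for large $R$,

$$\sum_{i=1}^me(h\alpha_i)=\sum_{\nu\in\Pi}\left(\nu\mathbf 1_{\nu\mid h}-1\right)\le4HL\le m/L^3.\tag{15}$$

Let $\kappa=\lceil\log_n(4HR)\rceil$, and define

$$q\equiv\sum_{i=1}^mn^{(i-1)\kappa}\lceil n^\kappa\alpha_i\rceil,\qquad p\equiv(m+1)\kappa=O(L^{11}).$$

Each block $\lceil n^\kappa\alpha_i\rceil$ is less than $n^\kappa$. Thus $qR<n^p$, and

$$[q]_{i\kappa}/n^{i\kappa}=\alpha_i+\xi_i\quad\text{with }0\le\xi_i<2n^{-\kappa}\le1/(2HR).$$

Consider the point of $S_q$ having $X=rq$, and let $\{\cdot\}$ denote the fractional part. Since $\{r\alpha_i\}\le1-1/(2H)$ and $r\xi_i<1/(2H)$, we have

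$$[X]_{i\kappa}/n^{i\kappa}=\{r\alpha_i\}+r\xi_i.$$

Both $[X]_{i\kappa}$ and $r=X/q$ are linear in $\mathbf x$. Consequently, $v_i\equiv\frac12-\{r\alpha_i\}$ extends to an affine function on $\operatorname{conv}(S_q)$.

Apply Lemma 3 with $T=B=1$, $U=\{1,\dots,R\}$, $w(r)$ the digit vector of $rq$, and $\phi_i(r)=e(r\alpha_i)$. Conditions (i) and (iv) are immediate, and (iii) is (15) with $h=r-r'$. For (ii), inequality (11) and (15) with $h=2r$ give

$$\langle v(w(r)),\operatorname{Im}\phi(r)\rangle\ge\frac1{4\pi}\left(m-\sum_{i=1}^me(2r\alpha_i)\right)\ge\frac m{32}.$$

The lower bound follows. □

Two questions remain open. The first is whether Theorem 2(a) holds for every sufficiently large $a$ coprime to $n$. The second is whether its requirement on the number of digits can be reduced to $d\ge C_\varepsilon\log a$ for some constant $C_\varepsilon$.
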